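\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title[Sharp rate of convergence]{Sharp rate of convergence for a singularly perturbed Hamilton-Jacobi-Isaacs equation with a Lorentzian fast Hamiltonian on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the equation $\partial_t u+\eps^{-1}K(\partial_y u)+H(x,\partial_x u)=0$ with bounded Lipschitz initial data that are periodic in the fast variable $y\in\R^n$. Here $K$ is a quadratic form with at most one negative eigenvalue, or at most one positive eigenvalue. When $K$ is indefinite, two players act on the fast variable and neither can steer it alone. We prove that $y$ is eliminated in the limit, for all data, exactly when $K$ has no nonzero integer zero. In that case the optimal rate at positive times is, up to constant factors,
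\[
\max_{k\in\Z^n\setminus\{0\}}\Big(|k|+\sqrt{|K(k)|/\eps}\Big)^{-1}.
\]
For almost every form of signature $(n-1,1)$, $n\geq2$, this is $\eps^{1/n+o(1)}$. The proof rests on an optimal oscillation estimate for periodic viscosity solutions of $-\delta\leq K(Dw)\leq\delta$. The same estimate gives rates, which we do not claim to be sharp, for a class of fully nonlinear equations and of games with bounded controls.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The known rates of convergence for first-order singular perturbation problems rely on one player being able to steer the fast variable, or on some stability of the fast dynamics. In a two-player game both properties can fail. To our knowledge, no rate is available in the literature in that situation. A model case is the fast dynamics
\[
\dot y(t)=G\alpha(t)+g\beta(t),\qquad y(t)\in\T^n=\R^n/\Z^n,
\]
where the minimizer chooses $\alpha\in\R^m$, the maximizer chooses $\beta\in\R$, and these controls contribute $\frac\eps2(|\alpha|^2-\beta^2)$ to the running cost. Together with a game in a slow variable $x\in\R^d$, this leads to
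\begin{equation}\label{Cauchy1}
\begin{cases}
\partial_t u^\eps+\dfrac1\eps K(\partial_y u^\eps)+H(x,\partial_x u^\eps)=0 & \text{in }(0,T]\times\R^d\times\T^n,\\[4pt]
u^\eps(0,x,y)=u_0(x,y),
\end{cases}
\end{equation}
with $K(q)=\frac12|G^\top q|^2-\frac12(g\cdot q)^2$. The forms obtained in this way are those with at most one negative eigenvalue. Up to exchanging the players, they include all quadratic forms when $n\leq3$.

For these forms we determine the rate of convergence in \eqref{Cauchy1}. It depends on how small $K$ can be at integer points. For $\delta,\tau>0$ set
\begin{equation}\label{moduli}
\rho(\delta)=\max_{k\in\Z^n\setminus\{0\}}\frac1{|k|+\sqrt{|K(k)|/\delta}},\qquad
\Omega(\tau)=\max_{k\in\Z^n\setminus\{0\}}\frac1{|k|+\tau|K(k)|}.
\end{equation}
Assume that $K(k)\neq0$ for all $k\in\Z^n\setminus\{0\}$, which is necessary for the elimination of $y$. Under the usual Lipschitz conditions on $H$ and $u_0$, and with no convexity, we show that $u^\eps$ converges to a function $\overline u(t,x)$ and that
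\begin{equation}\label{main}
|u^\eps(t,x,y)-\overline u(t,x)|\leq C\big(\rho(\eps)+\Omega(t/\eps)\big).
\end{equation}
The second term is an initial layer, and is absorbed by the first for $t\geq\rho(\eps)$. For every such $K$ we also construct a single pair $(H,u_0)$ for which the sup-norm of the error is bounded below by a multiple of the right-hand side, for all $\eps\in(0,1]$ and $t\in(0,T]$.

For instance, the rate is $\sqrt\eps$ for $K(q)=q_1^2+q_2^2-3q_3^2$, whereas $y$ is not eliminated for $K(q)=q_1^2+q_2^2-2q_3^2$. Among forms of signature $(n-1,1)$, $n\geq2$, the rate is $\eps^{1/n+o(1)}$ for almost every form. It can be arbitrarily slow, and it is never $O(\sqrt\eps)$ when $n\geq5$.

Our starting point is the work of Cannarsa and Mendico \cite{CM}, who ask how the regularizing effect of the fast Hamiltonian on the initial datum determines the rate. They state the rate $\sqrt\eps$ for \eqref{Cauchy1} with $K(q)=\frac12|q|^2$, and the rate $\eps$ for fully nonlinear and Isaacs equations, with limit datum $\min_yu_0$. Their standing assumptions make the Hamiltonian coercive. Our results show that neither these rates nor this limit datum persist for general games.

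The qualitative theory is due to Alvarez and Bardi \cite{AB03,AB10}. They reduce convergence to two properties of the fast subsystem, ergodicity and stabilization, and verify them for first-order games under controllability or saddle point conditions; see also \cite{Bardi}. Nonresonance conditions appear in \cite{AL} for control problems. The closest result for games is due to Cardaliaguet \cite{Card}, who proved ergodicity under a nonresonance condition for a class of noncoercive nonconvex Hamiltonians on $\T^2$. For convex Hamiltonians, the decay of almost periodic solutions to a constant is studied in \cite{Panov}. For coercive periodic homogenization, the rate $\eps^{1/3}$ was proved in \cite{CDI}; see \cite{Coop} for nonconvex lower bounds and \cite{HJ} for convex multiscale problems.

The main new tool is the following estimate, for the same class of forms. If $w$ is periodic and $1$-Lipschitz, and $-\delta\leq K(Dw)\leq\delta$ in the viscosity sense, then
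\[
\osc w\leq C_n\,\rho(\delta).
\]
Plane waves attain this bound up to the constant. In the proof we regard $K$ as a Lorentzian metric. The supersolution property gives a causal curve along which $w$ stays close to its minimum. We deform this curve with its endpoints fixed, and the subsolution property then shows that $w$ is close to its minimum on a convex body comparable to the causal diamond of the endpoints. This step is a viscosity version of the radial strategy in the lion and man problem \cite{Little}. We have no control on the shape of the body, but its width in each direction $k$ is at least a fixed multiple of $\sqrt{|K(k)|}$. Khinchin's flatness theorem shows that a small neighborhood of it covers the torus. We pass to the evolution problem through the regularizing effect of B\'enilan and Crandall \cite{BC}.

\subsection*{Organization of the paper}
Section \ref{setting} fixes the assumptions and collects the known results that we use. Section \ref{oscillation} contains the oscillation estimate. In Section \ref{rate} we prove \eqref{main} and its optimality, and then treat fully nonlinear equations. Section \ref{applications} computes the rate for several classes of forms and gives an application to games with bounded controls. The Appendix contains the error estimate used in the fully nonlinear case.

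\section{Singular perturbation problems}

\subsection{Setting and known results}\label{setting}

Functions on $\T^n$ are identified with $\Z^n$-periodic functions on $\R^n$. We write $\osc w=\max w-\min w$, and $D^+w$, $D^-w$ for the super- and subdifferential. The support function of a compact convex set $P$ is $h_P(q)=\max_{y\in P}q\cdot y$. Constants denoted by $C_n$ depend only on $n$.

\begin{assumption}\label{AK}
$K$ is a real quadratic form on $\R^n$, possibly degenerate, with at most one negative eigenvalue or at most one positive eigenvalue, counted with multiplicity.
\end{assumption}

We call $K$ \emph{nonresonant} if $K(k)\neq0$ for all $k\in\Z^n\setminus\{0\}$. Each term in \eqref{moduli} is at most $1/|k|$. Hence the maxima are attained, they are continuous in $K$ and in the argument, and
\[
K\text{ is nonresonant}\iff\lim_{\delta\downarrow0}\rho(\delta)=0\iff\lim_{\tau\to\infty}\Omega(\tau)=0.
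\]
The function $\rho$ is nondecreasing and $\Omega$ is nonincreasing. For $\lambda\geq1$ we have $\rho(\lambda\delta)\leq\sqrt\lambda\,\rho(\delta)$ and $\Omega(\tau/\lambda)\leq\lambda\,\Omega(\tau)$, so constants can be moved out of the arguments.

\begin{lemma}\label{elementary}
For all $M,\tau,\delta>0$,
\[
\rho(M/\tau)\leq2\max\Big\{\Omega(\tau),\sqrt{M\,\Omega(\tau)}\Big\},\qquad \Omega\big(\rho(\delta)/\delta\big)\leq4\rho(\delta).
\]
\end{lemma}

\begin{proof}
For each $k\neq0$, one of $|k|$ and $\tau|K(k)|$ is at least $1/(2\Omega(\tau))$. This gives the first inequality. Likewise, either $|k|\geq1/(2\rho(\delta))$ or $|K(k)|/\delta\geq1/(4\rho(\delta)^2)$, which gives the second.
\end{proof}

We use the following classical results.

\smallskip
\noindent\textbf{(R1) Viscosity solutions} (see, e.g., \cite{BCD}). Write $X=(x,y)$ and let $F(X,p,q)$ be bounded and Lipschitz on sets where $(p,q)$ is bounded, with
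\[
|F(X,p,q)-F(X',p,q)|\leq C_F(1+|p|)|X-X'|.
\]
For a bounded $L$-Lipschitz datum, the equation $\partial_tu+F(X,\partial_xu,\partial_yu)=0$ has a unique bounded Lipschitz solution on $[0,T]$, and the comparison principle holds. The Lipschitz constant of $u(t,\cdot)$ is at most $(1+L)e^{C_Ft}-1$. If $F$ is $\Lambda$-Lipschitz in $p$ on a ball containing the gradients involved, then comparison between Lipschitz sub- and supersolutions also holds in each cone $\{|x-x_0|\leq\Lambda(t_1-t),\ t\geq t_0\}\times\T^n$.

\smallskip
\noindent\textbf{(R2) Weak decrease} (\cite[Chapter 4, Theorem 6.1]{CLSW}). Let $\varphi:\R^N\to\R$ be continuous and let $V\subset\R^N$ be nonempty, compact and convex. Suppose that $\min_{v\in V}\zeta\cdot v\leq0$ for every $\zeta\in D^-\varphi(X)$ and every $X$. Then from every point there starts a Lipschitz curve $X:[0,\infty)\to\R^N$ with $\dot X\in V$ a.e.\ and $\varphi(X(t))\leq\varphi(X(0))$ for all $t\geq0$.

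\smallskip
\noindent\textbf{(R3) Khinchin's flatness theorem} (see \cite{KL}). There is $c_n>0$ with the following property. If $Q\subset\R^n$ is a convex body with $Q=-Q$ and $h_Q(k)\geq c_n$ for all $k\in\Z^n\setminus\{0\}$, then $Q+\Z^n=\R^n$.

\subsection{Oscillation estimate}\label{oscillation}

Let $\delta>0$. We say that $w$ satisfies
\begin{equation}\label{almost}
-\delta\leq K(Dw)\leq\delta
\end{equation}
in the viscosity sense if, at every point $y$, we have $K(q)\leq\delta$ for $q\in D^+w(y)$ and $K(q)\geq-\delta$ for $q\in D^-w(y)$.

\begin{theorem}\label{osc}
Let $K$ satisfy Assumption \ref{AK}. If $w:\T^n\to\R$ is $L$-Lipschitz and satisfies \eqref{almost} in the viscosity sense, then
\[
\osc w\leq C_nL\,\rho(\delta/L^2).
\]
Conversely, for every $\delta>0$ there is a smooth $1$-Lipschitz function on $\T^n$ that satisfies \eqref{almost} and has oscillation $\rho(\delta)/\pi$.
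\end{theorem}

The main case is that of signature $(n-1,1)$ with $n\geq2$. We call affine coordinates $(\xi,z)\in\R^{n-1}\times\R$ \emph{adapted} if, in the dual coordinates $q=(q_\xi,q_z)$,
\[
K(q)=\|q_\xi\|^2-q_z^2.
\]
Here $\|\cdot\|$ is the Euclidean norm in these coordinates. The lattice plays no role in the next lemma.

\begin{lemma}\label{diamond}
Fix adapted coordinates and $R>0$. Let $w:\R^n\to\R$ be a bounded Lipschitz viscosity subsolution of $K(Dw)\leq\delta$. Let $\Gamma:[-R,R]\to\R^{n-1}$ be $1$-Lipschitz with $\Gamma(\pm R)=0$. Then
\[
w(\xi,z)\leq\max_{|s|\leq R}w(\Gamma(s),s)+\frac{4\pi}3R\sqrt\delta\qquad\text{whenever }2\|\xi\|+|z|\leq R.
\]
\end{lemma}

\begin{proof}
Fix such a point $(\xi,z)$. Let $\Gamma_0$ be the function that is affine on $[-R,z]$ and on $[z,R]$, with $\Gamma_0(\pm R)=0$ and $\Gamma_0(z)=\xi$. It is $\frac12$-Lipschitz, and $\|\Gamma-\Gamma_0\|\leq\frac32R$. For $\theta\in[0,1]$ define
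\begin{gather*}
\Gamma_\theta=\theta\Gamma+(1-\theta)\Gamma_0,\qquad a_\theta(s)=(\Gamma_\theta(s),s),\\
\sigma_\theta=\frac{1+\theta}2,\qquad f(\theta)=4R\sqrt\delta\,\arccos\sigma_\theta.
\end{gather*}
Then $\Gamma_\theta$ is $\sigma_\theta$-Lipschitz and $f(0)=\frac{4\pi}3R\sqrt\delta$. Given $\eta>0$, let $(y,s,\theta)$ be a maximum point of
\[
\Phi(y,s,\theta)=w(y)-\frac{\|y-a_\theta(s)\|^2}{2\eta}-f(\theta)
\]
on $\R^n\times[-R,R]\times[0,1]$. We claim that $\theta=1$ or $|s|=R$.

Suppose not, and put $q=(y-a_\theta(s))/\eta$. Maximality in $y$ gives $q\in D^+w(y)$, so $K(q)\leq\delta$. Maximality in $s$ gives, for $s'$ near $s$,
\[
q_z(s'-s)-\sigma_\theta\|q_\xi\|\,|s'-s|\leq q\cdot\big(a_\theta(s')-a_\theta(s)\big)\leq\frac{|s'-s|^2}{\eta}.
\]
Letting $s'\to s$ from both sides, we obtain $|q_z|\leq\sigma_\theta\|q_\xi\|$. Therefore
\begin{equation}\label{qbound}
(1-\sigma_\theta^2)\|q_\xi\|^2\leq K(q)\leq\delta.
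\end{equation}
Since $\theta<1$, the right derivative of $\Phi$ in $\theta$ is nonpositive. On the other hand, by \eqref{qbound} this derivative is
\[
q_\xi\cdot\big(\Gamma(s)-\Gamma_0(s)\big)+\frac{2R\sqrt\delta}{\sqrt{1-\sigma_\theta^2}}\geq\frac{R\sqrt\delta}{2\sqrt{1-\sigma_\theta^2}}>0.
\]
This contradiction proves the claim.

In both remaining cases $a_\theta(s)=(\Gamma(s),s)$. As $w$ is Lipschitz and $f\geq0$, it follows that
\[
w(\xi,z)-f(0)=\Phi\big((\xi,z),z,0\big)\leq\max\Phi\leq w(\Gamma(s),s)+C\eta,
\]
with $C$ independent of $\eta$. We conclude by letting $\eta\downarrow0$.
\end{proof}

\begin{proposition}\label{body}
Let $K$ be positive definite, or of signature $(n-1,1)$ with $n\geq2$. Let $w:\R^n\to\R$ be periodic and Lipschitz, and satisfy \eqref{almost} in the viscosity sense. For every $R>0$ there are a point $y_*$ and a convex body $P=-P$ such that
\begin{gather*}
w\leq\min w+7R\sqrt\delta\quad\text{on }y_*+P,\\
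h_P(q)\geq\frac R2\sqrt{|K(q)|}\quad\text{for all }q\in\R^n.
\end{gather*}
\end{proposition}

\begin{proof}
If $K$ is positive definite, let $y_*$ be a minimum point of $w$ and let $P$ be the ellipsoid with $h_P=R\sqrt K$. The conclusion follows from $K(Dw)\leq\delta$ a.e.

In the other case, take adapted coordinates with origin at a minimum point of $w$. Every $q\in D^-w(y)$ satisfies $q_z\leq\sqrt{\|q_\xi\|^2+\delta}$, that is,
\[
\min_{\|v\|^2+\sigma^2\leq1}\big(q_\xi\cdot v+q_z-\sqrt\delta\,\sigma\big)\leq0.
\]
Apply (R2) to $\varphi(\xi,z,r)=w(\xi,z)-\sqrt\delta\,r$ and $V=\{(v,1,\sigma):\|v\|^2+\sigma^2\leq1\}$, starting from the origin. We get a curve $(\Gamma(t),t,r(t))$ such that $\Gamma$ is $1$-Lipschitz and $\|\Gamma(t)\|^2+r(t)^2\leq t^2$. Hence
\begin{equation}\label{curve}
w(\Gamma(t),t)\leq\min w+\sqrt\delta\,\sqrt{t^2-\|\Gamma(t)\|^2},\qquad t\geq0.
\end{equation}

This curve may be a light ray, so we attach a short timelike segment to it. Choose $\eta>0$ such that $w(0,t)\leq\min w+2R\sqrt\delta$ for $t\in[-\eta,0]$, and set $\Gamma=0$ on this interval. Write $a(t)=(\Gamma(t),t)$. The Lorentzian length of $a(t)-a(-\eta)$ is
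\[
\ell(t)=\sqrt{(t+\eta)^2-\|\Gamma(t)\|^2}.
\]
It is continuous, $\ell(-\eta)=0$, and $\ell(t)^2\geq2\eta t$ for $t\geq0$. So there is a first time $t_1$ with $\ell(t_1)=2R$. By \eqref{curve} and the choice of $\eta$,
\[
w(a(t))\leq\min w+2R\sqrt\delta,\qquad-\eta\leq t\leq t_1.
\]

After a translation and a time-orientation preserving Lorentz transformation, we obtain new adapted coordinates in which $a(-\eta)=(0,-R)$ and $a(t_1)=(0,R)$. For $t<t'$, the increment $a(t')-a(t)$ is a nonzero element of the cone $\{z\geq\|\xi\|\}$, and this cone is preserved. Thus, in the new coordinates, the arc $a([-\eta,t_1])$ is the graph of a $1$-Lipschitz function on $[-R,R]$ that vanishes at $\pm R$.

Let $y_*$ be the new origin and let $y_*+P=\{2\|\xi\|+|z|\leq R\}$ in the new coordinates. Since $2+\frac{4\pi}3<7$, Lemma \ref{diamond} gives the bound on $w$. Finally,
\[
h_P(q)=R\max\big\{\tfrac12\|q_\xi\|,|q_z|\big\}\geq\frac R2\sqrt{|K(q)|}.\qedhere
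\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{osc}]
Dividing $w$ by $L$, we may take $L=1$. Condition \eqref{almost} is preserved when $(K,w)$ is replaced by $(-K,-w)$. So we may assume that $K$ has at most one negative eigenvalue, and that $K\geq0$ if $n=1$. For small $\nu>0$, the form $K+\nu|\cdot|^2$ is as in Proposition \ref{body}, and $w$ satisfies \eqref{almost} for this form with $\delta+\nu$ in place of $\delta$. By the continuity of $\rho$ in $(K,\delta)$, it suffices to consider forms as in that proposition.

Write $\rho=\rho(\delta)$ and apply Proposition \ref{body} with $R=2c_n\rho/\sqrt\delta$. Let $Q$ be the sum of $P$ and the closed Euclidean ball of radius $c_n\rho$ centered at $0$. For $k\in\Z^n\setminus\{0\}$,
\[
h_Q(k)\geq c_n\rho\Big(\sqrt{|K(k)|/\delta}+|k|\Big)\geq c_n.
\]
By (R3), $y_*+Q$ covers the torus. Since $w$ is $1$-Lipschitz,
\[
\max w\leq\min w+7R\sqrt\delta+c_n\rho=\min w+15c_n\rho.
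\]

For the converse, take $w(y)=\frac{\rho}{2\pi}\cos(2\pi k\cdot y)$, where $k$ attains the maximum defining $\rho(\delta)$.
\end{proof}

\begin{remark}
The viscosity sense is essential. If $K$ is nondegenerate and indefinite, a small pyramid whose faces have gradients in $\{K=0\}$, extended by zero, is a nonconstant periodic Lipschitz function with $K(Dw)=0$ a.e.

The signature enters through the fact that the negative direction is one-dimensional, so that a single curve suffices. For signature $(2,2)$ the same argument would need a Lipschitz surface, which (R2) does not provide. We do not know whether Theorem \ref{osc} holds without Assumption \ref{AK}.
\end{remark}

\subsection{Rate of convergence}\label{rate}

\subsubsection{Homogeneous case}

The initial layer in \eqref{Cauchy1} is described by the fast equation
\begin{equation}\label{fast}
\partial_\tau w+K(\partial_yw)=0\quad\text{in }(0,\infty)\times\T^n,\qquad w(0,\cdot)=\phi.
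\end{equation}

\begin{theorem}\label{decay}
Let $K$ satisfy Assumption \ref{AK} and let $\phi:\T^n\to\R$ be $L$-Lipschitz. The solution of \eqref{fast} satisfies
\[
\osc w(\tau,\cdot)\leq C_nL\,\Omega(L\tau),\qquad\tau>0.
\]
If $K$ is nonresonant, then $w(\tau,\cdot)$ converges to a constant $\mathcal E(\phi)$ as $\tau\to\infty$, and $\|w(\tau,\cdot)-\mathcal E(\phi)\|_\infty$ obeys the same bound. Moreover, $|\mathcal E(\phi)-\mathcal E(\psi)|\leq\|\phi-\psi\|_\infty$ for Lipschitz $\phi,\psi$.
\end{theorem}

\begin{proof}
If $w$ is a solution and $\lambda>0$, so is $\lambda w(\lambda\tau,y)$. Hence we may take $L=1$. Then $w(\tau,\cdot)$ is $1$-Lipschitz, its maximum is nonincreasing in $\tau$, and its minimum is nondecreasing. Put $M(\tau)=\osc w(\tau,\cdot)$.

Fix $\tau>0$ with $M(\tau/2)>0$. We use the scaling argument of \cite{BC}. The solution
\[
W(s,y)=w(\tau/2+s,y)-\min w(\tau/2,\cdot)
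\]
takes values in $[0,M(\tau/2)]$. Comparing it with $\lambda W(\lambda s,y)$ gives
\[
|W(\lambda s,y)-W(s,y)|\leq2|\lambda-1|\,M(\tau/2).
\]
Thus $|\partial_sW|\leq2M(\tau/2)/s$. In particular, near time $\tau$ the function $w$ is Lipschitz in time with constant $\delta=5M(\tau/2)/\tau$.

It follows that $w(\tau,\cdot)$ satisfies \eqref{almost} in the viscosity sense. Indeed, let $\psi$ be smooth and let $w(\tau,\cdot)-\psi$ have a strict local maximum at $y$. Then $w(\tau',y')-\psi(y')-j(\tau'-\tau)^2$ has local maxima $(\tau_j,y_j)\to(\tau,y)$ as $j\to\infty$. The time derivative of the test function at these points is bounded by $\delta$, so $K(D\psi(y_j))\leq\delta$, and we pass to the limit. Minima are treated in the same way.

Theorem \ref{osc} and Lemma \ref{elementary} now yield
\[
M(\tau)\leq C_n\max\Big\{\Omega(\tau),\sqrt{M(\tau/2)\,\Omega(\tau)}\Big\},
\]
which is also true if $M(\tau/2)=0$. For $S>0$, the number $N=\sup_{0<\tau\leq S}M(\tau)/\Omega(\tau)$ is finite. Since $\Omega(\tau/2)\leq2\Omega(\tau)$, we get $N\leq C_n\max\{1,\sqrt{2N}\}$. So $N$ is bounded in terms of $n$ alone.

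If $K$ is nonresonant, the nested intervals $[\min w(\tau,\cdot),\max w(\tau,\cdot)]$ shrink to a point $\mathcal E(\phi)$. The last assertion follows from the comparison principle.
\end{proof}

We now turn to \eqref{Cauchy1}, under the following conditions.

\begin{assumption}\label{AH}
The datum $u_0:\R^d\times\T^n\to\R$ is bounded and $L$-Lipschitz. The Hamiltonian $H$ is bounded and Lipschitz on $\R^d\times B_R$ for every $R>0$, and
\[
|H(x,p)-H(x',p)|\leq C_H(1+|p|)|x-x'|.
\]
\end{assumption}

For nonresonant $K$ satisfying Assumption \ref{AK}, the effective initial datum is
\[
\overline u_0(x)=\mathcal E\big(u_0(x,\cdot)\big).
\]
It is bounded and $L$-Lipschitz. The limit problem is
\begin{equation}\label{limit1}
\partial_t\overline u+H(x,\partial_x\overline u)=0\quad\text{in }(0,T]\times\R^d,\qquad\overline u(0,\cdot)=\overline u_0.
\end{equation}

\begin{theorem}\label{Rate1}
Let $K$ satisfy Assumption \ref{AK} and let $T>0$.
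\begin{itemize}
\item[($i$)] Suppose that $K$ is nonresonant and that Assumption \ref{AH} holds. Then the solutions of \eqref{Cauchy1} and \eqref{limit1} satisfy
\[
\|u^\eps(t)-\overline u(t)\|_{L^\infty(\R^d\times\T^n)}\leq C\big(\rho(\eps)+\Omega(t/\eps)\big)
\]
for all $\eps\in(0,1]$ and $t\in(0,T]$. The constant $C$ depends only on $n$, $L$ and $\sup_{\R^d\times B_L}|H|$. For $t\geq\rho(\eps)$ the right-hand side is at most $5C\rho(\eps)$.
\item[($ii$)] Suppose that $K$ is nonresonant, $d=2$ and $H(p)=p_1^2-p_2^2$. Then there is a bounded Lipschitz datum $u_0$, independent of $\eps$, such that
\[
\|u^\eps(t)-\overline u(t)\|_{L^\infty(\R^2\times\T^n)}\geq\frac1{65}\big(\rho(\eps)+\Omega(t/\eps)\big)
\]
for all $\eps\in(0,1]$ and $t\in(0,T]$.
\item[($iii$)] Suppose that $K$ is resonant. For every $H$ as in Assumption \ref{AH} there is a smooth datum for which $u^\eps$ does not depend on $\eps$ and is nonconstant in $y$ at all times.
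\end{itemize}
\end{theorem}

\begin{proof}
($i$) Let $w(\tau,y;x)$ solve \eqref{fast} with $\phi=u_0(x,\cdot)$, and put $A=\sup_{\R^d\times B_L}|H|$. The function $w$ is $L$-Lipschitz in $x$. Hence $w(t/\eps,y;x)+At$ is a supersolution of \eqref{Cauchy1}, and $w(t/\eps,y;x)-At$ is a subsolution. Similarly, $|\overline u(t)-\overline u_0|\leq At$. By comparison and Theorem \ref{decay},
\begin{equation}\label{layer}
\|u^\eps(s)-\overline u(s)\|_\infty\leq2As+C_nL\,\Omega(Ls/\eps),\qquad 0<s\leq T.
\end{equation}
Since $K(0)=0$, the function $\overline u$ solves the same equation as $u^\eps$. So the left-hand side of \eqref{layer} is nonincreasing in $s$. We take $s=\min\{t,\rho(\eps)\}$ and use the second inequality of Lemma \ref{elementary}. That inequality also gives $\Omega(t/\eps)\leq4\rho(\eps)$ for $t\geq\rho(\eps)$.

\smallskip
($ii$) For $k\in\Z^n\setminus\{0\}$ and an integer $\omega\geq0$, consider the datum
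\[
\phi_{k,\omega}(x,y)=a\cos\big(2\pi(k\cdot y+\omega x_i)\big),\qquad a=\frac1{|k|+\omega},
\]
where $i=2$ if $K(k)>0$, and $i=1$ if $K(k)<0$. We treat the case $K(k)>0$. In the other case, minima and maxima, and sub- and supersolutions, are exchanged.

For functions $f(\tau,s)$ of $s=k\cdot y$, equation \eqref{fast} reads $\partial_\tau f+K(k)(\partial_sf)^2=0$. By the Hopf-Lax formula, a periodic solution converges to the minimum of its datum. Hence $\overline u\equiv-a$.

Given $\eps$, let $k$ attain the maximum defining $\rho(\eps)$, and take $\omega=\lceil\sqrt{|K(k)|/\eps}\,\rceil$. Then $a\geq\rho(\eps)/2$. Since $K(k)/\eps-\omega^2\leq0$, the function $\phi_{k,\omega}$ is a stationary subsolution of \eqref{Cauchy1}. Thus $u^\eps\geq\phi_{k,\omega}$, and for all $(t,x)$,
\begin{equation}\label{low1}
\max_y|u^\eps(t,x,y)-\overline u(t,x)|\geq2a\geq\rho(\eps).
\end{equation}

Given $\eps$ and $t$, let instead $k$ attain the maximum defining $\Omega(\tau)$, where $\tau=t/\eps$, and take $\omega=0$. The Hopf-Lax formula gives
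\[
u^\eps(t,x,0)-\overline u(t,x)=\min_{s\in\R}\Big\{\frac{1+\cos2\pi s}{|k|}+\frac{s^2}{4\tau K(k)}\Big\}.
\]
Considering $|s|\leq\frac14$ and $|s|>\frac14$ separately, we find that for all $x$,
\begin{equation}\label{low2}
\max_y|u^\eps(t,x,y)-\overline u(t,x)|\geq\min\Big\{\frac1{|k|},\frac1{64\tau|K(k)|}\Big\}\geq\frac{\Omega(t/\eps)}{64}.
\end{equation}

It remains to combine these data. Enumerate all the $\phi_{k,\omega}$ as $(\phi_j)_{j\geq1}$. Let $\chi:\R^2\to[0,1]$ be $1$-Lipschitz, compactly supported and equal to $1$ on $B_{16T}$. Choose points $x^j$ such that the functions $\chi(\cdot-x^j)$ have disjoint supports, and set
\[
u_0(x,y)=\sum_j\chi(x-x^j)\,\phi_j(x,y).
\]
This datum is bounded and $8$-Lipschitz. By (R1), $u^\eps$ and $\overline u$ remain $8$-Lipschitz in space, and the speed of propagation in $x$ is at most $16$. Also, $\overline u_0(x)$ depends only on $u_0(x,\cdot)$. Therefore, at $x=x^j$ and for $t\leq T$, both solutions agree with those generated by $\phi_j$. The conclusion follows from \eqref{low1} and \eqref{low2}.

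\smallskip
($iii$) Let $K(k)=0$ with $k\in\Z^n\setminus\{0\}$, and let $v$ solve $\partial_tv+H(x,\partial_xv)=0$ with zero datum. Then $v(t,x)+\cos(2\pi k\cdot y)$ solves the equation in \eqref{Cauchy1} for every $\eps$.
\end{proof}

\begin{remark}
Estimate \eqref{low2} shows that the decay rate in Theorem \ref{decay} is optimal as well. If $K\geq0$ is nonresonant, then $\min\phi\leq w\leq\phi$, and we recover $\overline u_0=\min_yu_0$. For indefinite $K$ this formula fails, because $\mathcal E(\cos2\pi k\cdot y)=1$ whenever $K(k)<0$.
\end{remark}

\subsubsection{Fully nonlinear case}

We next consider, with the scaling used in \cite{CM} for fully nonlinear equations,
\begin{equation}\label{Cauchy2}
\begin{cases}
\partial_tu^\eps+H\Big(x,y,\partial_xu^\eps,\dfrac1\eps\partial_yu^\eps\Big)=0&\text{in }(0,T]\times\R^d\times\T^n,\\[4pt]
u^\eps(0,x,y)=u_0(x,y).
\end{cases}
\end{equation}

\begin{assumption}\label{AF}
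The datum $u_0$ is bounded and $L$-Lipschitz. The Hamiltonian $H$ is periodic in $y$, and is bounded and Lipschitz on sets where $(p,q)$ is bounded. There are constants $C_H$ and $C_R$, $R>0$, such that, for all values of the variables,
\begin{align*}
|H(x,y,p,q)-H(x',y',p,q)|&\leq C_H(1+|p|)\,|(x,y)-(x',y')|,\\
|H(x,y,p,q)-H(x,y,p',q)|&\leq C_R|p-p'|\qquad\text{if }|p|,|p'|\leq R,\\
|H(x,y,0,q)-H_\infty(q)|&\leq C_H.
\end{align*}
The function $H_\infty$ is homogeneous of degree $\gamma$, and one of the following holds.
\begin{itemize}
\item[($a$)] $\gamma=2$ and $H_\infty=K$, where $K$ satisfies Assumption \ref{AK}.
\item[($b$)] $\gamma=1$, $H_\infty(q)=|G^\top q|-|g\cdot q|$ with $G\in\R^{n\times m}$ and $g\in\R^n$, and $u_0$ does not depend on $y$. In this case we set $K(q)=|G^\top q|^2-(g\cdot q)^2$, which satisfies Assumption \ref{AK}.
\end{itemize}
\end{assumption}

For $\mu\in(0,1]$ and fixed $(x,p)$, let $v_\mu$ be the viscosity solution of the discounted cell problem
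\begin{equation}\label{cell}
\mu v_\mu+H(x,y,p,Dv_\mu)=0\quad\text{in }\T^n.
\end{equation}

\begin{theorem}\label{Rate2}
Let Assumption \ref{AF} hold, and let $K$ be nonresonant.
\begin{itemize}
\item[($i$)] There is a function $\overline H(x,p)$ such that, for $|p|\leq R$ and $\mu\in(0,1]$,
\[
\|\mu v_\mu+\overline H(x,p)\|_{L^\infty(\T^n)}\leq C\rho(\mu^\gamma),
\]
where $C$ depends only on $H$ and $R$. It satisfies the conditions on the Hamiltonian in Assumption \ref{AH}.
\item[($ii$)] Let $\overline u$ solve $\partial_t\overline u+\overline H(x,\partial_x\overline u)=0$ with datum $\overline u_0(x)=\mathcal E(u_0(x,\cdot))$. Then, for $\eps\in(0,1]$ and $t\in(0,T]$,
\[
\|u^\eps(t)-\overline u(t)\|_\infty\leq C\inf_{\eps\leq\mu\leq1}\Big(\rho(\mu^\gamma)+\sqrt{\eps/\mu}\Big)+C\,\Omega(t/\eps^2),
\]
where $C$ depends only on $H$, $L$ and $T$. If $u_0$ does not depend on $y$, then $\overline u_0=u_0$ and the last term can be omitted.
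\end{itemize}
\end{theorem}

\begin{proof}
($i$) Put $w=\mu v_\mu$. Comparison with constants and with translates of $v_\mu$ shows that $|w|\leq C$ and that $w$ is $C$-Lipschitz. Since $|H-H_\infty|\leq C$ for $|p|\leq R$, equation \eqref{cell} and homogeneity give
\[
-C\mu^\gamma\leq H_\infty(Dw)\leq C\mu^\gamma
\]
in the viscosity sense. In case ($b$) we have $K(q)=H_\infty(q)\,(|G^\top q|+|g\cdot q|)$, and the last factor is nonnegative and bounded on $D^\pm w$. So in both cases $w$ satisfies \eqref{almost} with $\delta=C\mu^\gamma$. By Theorem \ref{osc}, the range $I_\mu$ of $-\mu v_\mu$ is an interval of length at most $C\rho(\mu^\gamma)$.

Any two of these intervals meet. Otherwise $c=\max I_\mu<c'=\min I_{\mu'}$ for some $\mu,\mu'$. Then $v_\mu-c\tau$ is a subsolution, and $v_{\mu'}-c'\tau$ is a supersolution, of $\partial_\tau W+H(x,y,p,DW)=0$. This contradicts comparison for large $\tau$. Since their lengths tend to zero, the intervals have exactly one common point, which we call $\overline H(x,p)$. By comparison in \eqref{cell}, $\overline H=-\lim_{\mu\downarrow0}\mu v_\mu$ inherits the Lipschitz bounds of $H$ in $x$ and $p$.

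\smallskip
($ii$) By (R1), both $u^\eps$ and $\overline u$ are Lipschitz in $x$ with constant $R=(1+L)e^{C_HT}$. We compose $H$ and $\overline H$, in the variable $p$, with the projection onto $\overline B_R$. This does not change the solutions. So we may assume that, for some $\Lambda$, the Hamiltonians are $\Lambda$-Lipschitz in $x$ and in $p$, that $|H-H_\infty|\leq\Lambda$ and $|\overline H|\leq\Lambda$, and that ($i$) holds for all $p$ with a single constant.

Fix $\mu\in[\eps,1]$. Proposition \ref{transfer} in the Appendix gives, for $0\leq s\leq t$,
\[
\|u^\eps(t)-\overline u(t)\|_\infty\leq\|u^\eps(s)-\overline u(s)\|_\infty+C\Big(\rho(\mu^\gamma)+\sqrt{\eps/\mu}\Big).
\]
If $u_0$ does not depend on $y$, we take $s=0$. Otherwise we are in case ($a$). The proof of \eqref{layer} then applies with $\eps^2$ in place of $\eps$ and $\Lambda$ in place of $A$. For $s=\min\{t,\rho(\eps^2)\}$ it gives
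\[
\|u^\eps(s)-\overline u(s)\|_\infty\leq C\big(\rho(\eps^2)+\Omega(t/\eps^2)\big).
\]
Since $\rho(\eps^2)\leq\rho(\mu^2)$, the proof is complete.
\end{proof}

\begin{remark}
In case ($a$) with $K$ definite, Theorem \ref{Rate2} gives the exponent $1/3$ of \cite{CDI} at positive times. In contrast with Theorem \ref{Rate1}, we do not claim that Theorem \ref{Rate2} is optimal. The restriction on $u_0$ in case ($b$) comes from the scaling argument in Theorem \ref{decay}, which is not available for Hamiltonians of degree one.
\end{remark}

\section{Applications}\label{applications}

\subsection{Games with quadratic control costs}

By Theorem \ref{Rate1}, the optimal rate in \eqref{Cauchy1} at a fixed positive time is $\rho(\eps)$. Computing it is a question about small values of quadratic forms.

Suppose first that, for some $c>0$ and $\sigma\geq0$,
\begin{equation}\label{dioph}
|K(k)|\geq c|k|^{-\sigma}\qquad\text{for all }k\in\Z^n\setminus\{0\}.
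\end{equation}
Splitting the maxima in \eqref{moduli} at $|k|=\delta^{-1/(\sigma+2)}$ and at $|k|=\tau^{1/(\sigma+1)}$, respectively, gives
\begin{equation}\label{powers}
\rho(\delta)\leq C\delta^{1/(\sigma+2)},\qquad\Omega(\tau)\leq C\tau^{-1/(\sigma+1)}.
\end{equation}

\begin{corollary}\label{arith}
Let $n\geq2$, and consider forms $K$ of signature $(n-1,1)$.
\begin{itemize}
\item[($i$)] Lebesgue almost every $K$ satisfies \eqref{dioph} for every $\sigma>n-2$, and
\[
\rho(\eps)=\eps^{\frac1n+o(1)}\ \text{ as }\eps\downarrow0,\qquad\Omega(\tau)=\tau^{-\frac1{n-1}+o(1)}\ \text{ as }\tau\to\infty.
\]
\item[($ii$)] Let $n\geq3$. Then $\rho(\eps)=O(\sqrt\eps)$ if and only if $K$ is nonresonant and proportional to a form with integer coefficients. This never happens for $n\geq5$.
\item[($iii$)] For every positive function $\vartheta$ with $\vartheta(\eps)\to0$ as $\eps\downarrow0$, there is a nonresonant $K$ with $\limsup_{\eps\downarrow0}\rho(\eps)/\vartheta(\eps)=\infty$.
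\end{itemize}
\end{corollary}

\begin{proof}
($i$) The linear functional $K\mapsto K(k)$ on symmetric matrices has norm $|k|^2$. Hence, within a bounded set of forms, the set $\{|K(k)|\leq|k|^{-\sigma}\}$ has measure $O(|k|^{-\sigma-2})$. This is summable over $k$ when $\sigma>n-2$. The resonant forms are a null set, so the Borel-Cantelli lemma gives \eqref{dioph} almost everywhere. Then \eqref{powers} gives the upper bounds.

For $n=2$, the lower bounds follow by fixing any $k$ in \eqref{moduli}. For $n\geq3$ we use a theorem of Athreya and Margulis \cite[Theorem 1.1]{AM}. It states that, for every $\nu>0$, almost every $K$ and all large $N$, there is $k\in\Z^n\setminus\{0\}$ with
\[
|k|\leq C_{K,\nu}N^{1+\nu},\qquad|K(k)|\leq N^{2-n}.
\]
We take $N=\eps^{-1/n}$ for $\rho$, and $N=\tau^{1/(n-1)}$ for $\Omega$.

($ii$) As $\eps\downarrow0$, the ratio $\rho(\eps)/\sqrt\eps$ increases to $(\inf_{k\neq0}|K(k)|)^{-1/2}$. The infimum is positive for a nonresonant multiple of an integer form. By Margulis' theorem \cite{Margulis}, it is zero for every nondegenerate indefinite form in $n\geq3$ variables that is not such a multiple. By Meyer's theorem \cite[Chapter IV]{Serre}, every indefinite integer form in $n\geq5$ variables is resonant.

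($iii$) Resonant forms are dense. Indeed, $K-K(k)|k|^{-2}|\cdot|^2$ vanishes at $k$, and it is close to $K$ when $k/|k|$ is close to a zero of $K$. For each $j\geq1$, the set of forms with $\rho(\eps)>j\vartheta(\eps)$ for some $\eps<1/j$ is open and contains all resonant forms. The nonresonant forms are a dense $G_\delta$ set. We conclude by Baire's theorem.
\end{proof}

\subsection{Games with bounded controls}

Let $G\in\R^{n\times m}$ and $g\in\R^n$. Consider the system
\[
\begin{cases}
\dot x(s)=f(x(s),y(s),\alpha(s),\beta(s)),&x(0)=x\in\R^d,\\[2pt]
\dot y(s)=\dfrac1\eps\big(G\alpha(s)+g\beta(s)\big),&y(0)=y\in\T^n,
\end{cases}
\]
with controls $\alpha(s)\in\R^m$, $|\alpha(s)|\leq1$, and $\beta(s)\in[-1,1]$. The cost is
\[
\int_0^t\ell(x(s),y(s),\alpha(s),\beta(s))\,ds+u_0(x(t)).
\]
We assume that $f$ and $\ell$ are bounded, continuous, and Lipschitz in $(x,y)$ uniformly in the controls, and that $u_0$ is bounded and Lipschitz. Let $u^\eps$ be the lower value, in which the minimizer chooses $\alpha$ through a nonanticipative strategy. By \cite{ES}, it solves \eqref{Cauchy2} with
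\[
H(x,y,p,q)=\min_{|\beta|\leq1}\max_{|\alpha|\leq1}\big\{-p\cdot f-q\cdot(G\alpha+g\beta)-\ell\big\}.
\]

\begin{theorem}\label{games}
The following statements are equivalent.
\begin{itemize}
\item[($i$)] $|G^\top k|\neq|g\cdot k|$ for all $k\in\Z^n\setminus\{0\}$.
\item[($ii$)] For all $f,\ell,u_0$ as above, $u^\eps$ converges uniformly on $[0,T]\times\R^d\times\T^n$ to a function $\overline u(t,x)$.
\end{itemize}
If $K(q)=|G^\top q|^2-(g\cdot q)^2$ satisfies \eqref{dioph}, then for $\eps\in(0,1]$,
\[
\|u^\eps-\overline u\|_{L^\infty([0,T]\times\R^d\times\T^n)}\leq C\eps^{1/(\sigma+4)}.
\]
In particular, for almost every $K$ of signature $(n-1,1)$, $n\geq2$, the estimate holds with any exponent smaller than $1/(n+2)$. The same statements hold for the upper value.
\end{theorem}

\begin{proof}
The Hamiltonian satisfies Assumption \ref{AF}($b$), and so does the one with $\min$ and $\max$ exchanged. Condition ($i$) says that $K$ is nonresonant, so it implies ($ii$) by Theorem \ref{Rate2}. For the rate, use \eqref{powers} with $\mu=\eps^{(\sigma+2)/(\sigma+4)}$, and then Corollary \ref{arith}($i$).

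Conversely, suppose that $|G^\top k|=|g\cdot k|$ for some $k\in\Z^n\setminus\{0\}$. Take $f=0$, $u_0=0$ and $\ell=\cos(2\pi k\cdot y)$. Then $u^\eps=t\cos(2\pi k\cdot y)$ for every $\eps$, so ($ii$) fails.
\end{proof}

\appendix

\section{Error estimate from approximate correctors}

The following estimate is of the type proved in \cite{CDI}, but does not use coercivity. The proof follows the Crandall-Lions argument for monotone schemes \cite{CL}.

\begin{proposition}\label{transfer}
Let $H$, $\overline H$, $u^\eps$ and $\overline u$ be as in Theorem \ref{Rate2}. Suppose that $H$ and $\overline H$ are $\Lambda$-Lipschitz in $x$ and in $p$, and that $|H(x,y,p,0)|\leq\Lambda$ and $|\overline H|\leq\Lambda$. Let $\eps\leq\mu\leq1$, and suppose that $|\mu v_\mu+\overline H(x,p)|\leq r$ for all $(x,p)$. Then, for $0\leq s\leq t\leq T$,
\[
\|u^\eps(t)-\overline u(t)\|_\infty\leq\|u^\eps(s)-\overline u(s)\|_\infty+C\big(r+\sqrt{\eps/\mu}\big),
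\]
where $C$ depends only on $\Lambda$, $T$ and the Lipschitz constant of $\overline u$.
\end{proposition}

\begin{proof}
We bound $u^\eps-\overline u$ from above; the other bound is symmetric. Set
\[
\tau=\eps/\mu\leq1,\qquad\eta=\sqrt\tau,\qquad U(t,x)=\max_yu^\eps(t,x,y).
\]
The function $U(s,x)+\Lambda(t-s)$ is a supersolution of \eqref{Cauchy2} for $t>s$. Hence
\begin{equation}\label{short}
U(t,x)\leq U(s,x)+\Lambda(t-s),\qquad t\geq s.
\end{equation}

\emph{Step 1.} Suppose that $U(t_0,x)\leq c+p\cdot(x-x_0)+\kappa|x-x_0|^2$ for all $x$, where $\kappa\geq1$ and $t_0+\tau\leq T$. We claim that
\begin{equation}\label{consistency}
U(t_0+\tau,x_0)\leq c-\tau\overline H(x_0,p)+3r\tau+2\kappa\Lambda^2\tau^2.
\end{equation}
Let $v_\mu$ solve \eqref{cell} at $(x_0,p)$. In the cone $|x-x_0|\leq\Lambda(t_0+\tau-t)$, $t\geq t_0$, the function
\begin{multline*}
c+\kappa\Lambda^2\tau^2+p\cdot(x-x_0)+\eps\big(v_\mu(y)-\min v_\mu\big)\\
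+(t-t_0)\big(r+\Lambda^2\tau-\overline H(x_0,p)\big)
\end{multline*}
is a supersolution of \eqref{Cauchy2}. It lies above $u^\eps$ at time $t_0$. Since $\eps\osc v_\mu\leq2r\tau$, comparison in the cone gives \eqref{consistency}.

\emph{Step 2.} Let $0<\nu\leq\eta$, $\lambda>0$ and $\langle x\rangle=\sqrt{1+|x|^2}$. Let $(t,x,t',x')$ be a maximum point of
\[
\Phi=U(t,x)-\overline u(t',x')-\frac{|x-x'|^2+|t-t'|^2}{2\eta}-\lambda t-\nu\langle x\rangle
\]
on $([s,T]\times\R^d)^2$. Since $\overline u$ is Lipschitz, $|x-x'|+|t-t'|\leq C\eta$.

Suppose that $t\geq s+\tau$ and $t'>s$. Put
\[
p=\frac{x-x'}\eta,\qquad b=\frac{t-t'}\eta,\qquad p_\nu=p+\nu\frac{x}{\langle x\rangle}.
\]
The supersolution inequality for $\overline u$, which remains valid at $t'=T$, gives $b+\overline H(x',p)\geq0$. For every $\zeta\in\R^d$, the inequality $\Phi(t-\tau,\zeta,t',x')\leq\Phi(t,x,t',x')$ implies
\[
U(t-\tau,\zeta)\leq U(t,x)-(b+\lambda)\tau+\frac{\tau^2}{2\eta}+p_\nu\cdot(\zeta-x)+\frac{|\zeta-x|^2}\eta.
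\]
Apply \eqref{consistency} with $t_0=t-\tau$, $x_0=x$ and $\kappa=1/\eta$, and divide by $\tau$. We obtain
\[
\lambda\leq\overline H(x',p)-\overline H(x,p_\nu)+3r+C\tau/\eta\leq C_1(r+\eta),
\]
with $C_1$ independent of $\lambda$ and $\nu$.

Now choose $\lambda=2C_1(r+\eta)$. Then we must have $t<s+\tau$ or $t'=s$. In either case both times are within $C\eta$ of $s$. By \eqref{short},
\[
\max\Phi\leq\|u^\eps(s)-\overline u(s)\|_\infty+C\eta.
\]
Evaluating $\Phi$ on the diagonal and letting $\nu\downarrow0$ completes the proof.
\end{proof}

\end{document}
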